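# Exact Uncertainty Margins for a Multivariable Super-Twisting Algorithm with Time-Varying Nominal Input Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreno, Ríos, Ovalle and Fridman proposed a multivariable generalized Super-Twisting algorithm (MGSTA) for input matrices $(I+\Delta_G)G_0$, in which the known factor $G_0$ is inverted in the integral term only. This paper determines how far their smallness condition on $\Delta_G$ can be relaxed. Let $G_0$ turn vectors by at most $\theta<\pi/2$, let its magnitude range between arbitrary fixed positive bounds, and let both factors vary arbitrarily fast. Under $\|\Delta_G\|\le\rho$, constant gains achieve global finite-time stability if $2\rho^2+\sin\theta<1$. If $2\rho^2+\sin\theta>1$, a single smooth plant that meets their positivity assumptions diverges for every choice of gains. For an uncertain scalar factor and $\theta>0$, the exact gain margin is also found. For the discontinuous algorithm it equals $e^{(\pi/2+\theta)\cot\theta}/\sin^2\theta$. The cases of equality are not decided.

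**Index Terms:** Sliding-mode control, Super-Twisting algorithm, uncertain input matrix, robustness margins.

## I. Introduction

The Super-Twisting algorithm [1] rejects Lipschitz perturbations in finite time with a continuous control signal. Strict Lyapunov functions for it were given in [2], and state-dependent gains and perturbations were treated in [3]. Its multivariable version goes back to [4].

Most multivariable results with input uncertainty assume that the unknown matrix is constant. It is symmetric positive definite in [5] and mildly nonsymmetric in [6]. It is a constant factor of a varying matrix in [7], and it lies in a polytope in the matrix-gain designs of [8], [9].

Moreno, Ríos, Ovalle and Fridman [10] allow both the nominal matrix $G_0$ and the uncertainty $\Delta_G$ to depend on time and state. They prove global finite-time stability under two positivity assumptions and a smallness condition on $\Delta_G$, and they ask for less conservative estimates. Two questions arise:

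1. Is a smallness condition needed at all, or do the positivity assumptions suffice?
2. The uncertainty allowed in [10] tends to zero as the range of magnitudes of $G_0$ grows. What is the true margin?

This paper answers both for the control law of [10]. The positivity assumptions do not suffice, even when $G_0$ is a multiple of the identity. However, the margin does not tend to zero. Its worst-case value over all ranges of magnitudes depends only on the angle $\theta$ of $G_0$, and equals
$$\rho^*(\theta)=\sqrt{\frac{1-\sin\theta}{2}}. \tag{1}$$
For symmetric positive definite nominal matrices with pointwise condition number at most $\kappa$, this is $1/\sqrt{1+\kappa}$. When $\theta>0$, even a scalar uncertainty can destabilize the loop, and its exact margin is computed as well.

Several ingredients come from earlier work. The change of variables and the cross term of the Lyapunov function are those of [2], [10]. Exact gain regions are known for linear PI control without a scheduled nominal inverse [11]. The angle of a matrix is classical [12], and conditions on sums of angles appear in feedback theory [13]. Matching a Lyapunov function to a worst-case planar trajectory is familiar from switched systems [14]. The divergent example combines averaging [15] with a steady-state obstruction of the kind studied in [16].

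Section II gives an example, Section III states the problem, and Section IV contains the results. Section V applies them and Section VI concludes. The proofs are in the Appendix.

**Notation:** Norms are Euclidean, $\hat x=x/\|x\|$, and $\angle(x,y)\in[0,\pi]$ is the angle between nonzero vectors. The plane is identified with $\mathbb C$, so a complex number also denotes a scaled rotation matrix. The mean of a periodic function is $\langle\cdot\rangle$.

## II. Motivation Example

Consider the planar system $\dot x=h\,g\,u$, where $g$ is known and $h$ is not. Let the pair switch periodically according to
$$(g,h)=\begin{cases}(1,\;0.36+0.48i)&\text{during }8/9\text{ of the period},\\(64,\;0.36-0.48i)&\text{during the rest}.\end{cases}$$
The nominal matrix is a positive scalar, $|h-1|=0.8$, and the input matrix has a positive definite symmetric part.

For large states, the controller of [10] behaves like $u=-K_1x+g^{-1}z$, $\dot z=-K_2x$ with scalars $K_1,K_2>0$. The averaged loop has characteristic polynomial $s^2+K_1\langle hg\rangle s+K_2\langle h\rangle$. Its roots satisfy
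$$\operatorname{Re}\Big(\frac1{s_1}+\frac1{s_2}\Big)=-\frac{K_1}{K_2}\operatorname{Re}\frac{8(27-28i)}{27+28i}=\frac{440K_1}{1513K_2}>0 .$$
Thus one root is unstable, whatever the gains. By Lemma 2 in the Appendix, the nonlinear loop diverges if the switching signal is evaluated at $t^2$.

The uncertainty turns the averaged integral action one way and the averaged proportional action the other way. Its angle is therefore counted twice.

## III. Problem Statement

Let $n\ge2$ and consider
$$\dot x=f(t,x)+H(t,x)G_0(t,x)u,\qquad H=I+\Delta_G,\qquad x,u\in\mathbb R^n .$$
The MGSTA of [10] is
$$u=-k_1\phi_1(x)+bG_0^{-1}(t,x)v,\qquad \dot v=-k_2\phi_2(x), \tag{2}$$
where
$$\phi_1=\varphi(\|x\|)\hat x,\qquad \phi_2=c\,\phi_1,\qquad \varphi(r)=\alpha r^{1-p}+\beta r,\qquad c=\varphi'(\|x\|).$$
The parameters $\alpha,\beta,b>0$ and $p\in(0,\frac12]$ are arbitrary but fixed. The Jacobian of $\phi_1$ is $c\mathcal J$, where $\mathcal J(x)$ is symmetric with spectrum in $[1,2]$. All matrices are measurable in $t$ and continuous in $x\neq0$. Solutions are taken in Filippov's sense.

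The perturbations are those of [10].

**Assumption 1.** One has $f=\Delta_1\phi_1+f_2$. Along solutions, $H^{-1}f_2$ is locally absolutely continuous with derivative $\Delta_2\phi_2+\Delta_3\dot x$. Moreover, $\|\Delta_i\|\le\delta_i$ for $i=1,2,3$.

With $z=bv+H^{-1}f_2$, the closed loop is
$$\dot x=\Delta_1\phi_1+H(z-k_1G_0\phi_1),\qquad \dot z=-bk_2\phi_2+\Delta_2\phi_2+\Delta_3\dot x. \tag{3}$$

**Assumption 2.** For some $\theta\in[0,\pi/2)$ and $q\ge1$, all $t,x$ and all $y\ne0$,
$$\angle(y,G_0y)\le\theta,\qquad \|y\|\le\|G_0y\|\le q\|y\|.$$

The lower bound $1$ is a normalization, since (3) contains only the product $k_1G_0$. Up to this normalization, Assumption 2 covers every bounded $G_0$ whose symmetric part is uniformly positive definite.

The unknown factor $H$ takes values in a set $\mathcal K$, which is either
$$\mathcal B_\rho=\{H:\|H-I\|\le\rho\}\qquad\text{or}\qquad \mathcal S=\{hI:h_m\le h\le h_M\},\quad h_m>0.$$
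The *class* consists of all plants with given $\theta,q,\mathcal K$ and $\delta_i$. As in [10], no bound is placed on the rates of variation of $G_0$ and $H$. Two mutually exclusive properties of $(\theta,\mathcal K)$ will be used.

- **(S)** For every $q$ there is $\varepsilon_0>0$ such that the following holds. For any $\varepsilon\in(0,\varepsilon_0]$ and any $\delta_i$, all sufficiently large $k_1$, with $k_2=\varepsilon k_1^2/b$, make the origin of (3) globally finite-time stable for every plant in the class.
- **(U)** There is $q$ such that, for all $k_1,k_2>0$, some plant in the class with $f\equiv0$ has a solution that starts at the origin and leaves it. Thus no gains give even Lyapunov stability on the class.

For comparison, put $G=HG_0$. The positivity assumptions of [10] are that $G+G^T$ and $\mathcal JH+H^T\mathcal J$ are bounded and satisfy
$$G+G^T\ge g_mI>0,\qquad \mathcal JH+H^T\mathcal J\ge\gamma_1I>0. \tag{4}$$
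Theorem 1 of [10] provides gains if, in addition,
$$\gamma_1g_m>\gamma_4+2\sqrt{\gamma_3\gamma_5}. \tag{5}$$
Here $\gamma_3\ge\|\mathcal JG\|^2$, $\gamma_5\ge\|\Delta_G\|^2$, and $\gamma_4\ge0$ bounds twice the symmetric part of $\Delta_G\mathcal JG$.

On the class with $\mathcal K=\mathcal B_\rho$, one has $g_m,\gamma_1\le2$, $\gamma_3\ge q^2$ and $\gamma_5\ge\rho^2$. Hence (5) requires $\rho<2/q$.

## IV. Main Results

**Theorem 1.** *Let $\theta\in[0,\pi/2)$ and $\mathcal K=\mathcal B_\rho$, and define $\rho^*$ by (1).*

1. *If $\rho<\rho^*(\theta)$, then (S) holds.*
2. *If $\rho>\rho^*(\theta)$, then for some $q$ the class contains a plant that satisfies (4), has $f\equiv0$ and smooth $G_0(t),H(t)$, and cannot be stabilized by (2). For all $k_1,k_2,b,\alpha,\beta>0$ and $p\in(0,\frac12]$, its closed loop has an exponentially divergent solution.*
3. *If $\rho>\rho^*(\theta)$ and $\theta>0$, then (U) also holds.*

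The condition $\rho<\rho^*(\theta)$ is equivalent to
$$\theta+2\arcsin\rho<\frac\pi2 .$$

The obstruction is not caused by the use of scalar gains.

**Proposition 1.** *Let $n=2$ and $\rho>\rho^*(\theta)$. For some $q$, the class contains three plants with the following property. Consider any controller*
$$u=-\Phi_1(x)+G_0^{-1}z,\qquad \dot z=-\Phi_2(x), \tag{6}$$
*where the $\Phi_i$ are measurable and locally bounded, $\Phi_i(x)=K_ix+o(\|x\|)$ as $\|x\|\to\infty$, and $\det K_i>0$. Then at least one of the three closed loops has an exponentially divergent solution.*

Nor does symmetry of the nominal matrix remove it.

**Corollary 1.** *Restrict $G_0(t,x)$ to symmetric matrices with spectrum in $[1,q]$ and condition number at most $\kappa$ at each $(t,x)$. If $\rho<1/\sqrt{1+\kappa}$, then (S) holds. If $\rho>1/\sqrt{1+\kappa}$, then for some $q$ one such plant has a divergent solution under (2) for every choice of gains.*

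Now let the uncertainty be scalar. Put $m=2-2p$ and, for $a>0$, define
$$F_a(\vartheta)=e^{ma\vartheta}(1-a\tan\vartheta),\qquad T_\pm=\frac{-ma\pm\sqrt{m^2a^2+4(m-1)}}2 .$$
Let $\vartheta_+=\arctan T_+$ and $\vartheta_-=\pi+\arctan T_-$, and set
$$\Gamma_p(\theta)=\frac{F_a(\vartheta_-)}{F_a(\vartheta_+)}\quad\text{at }a=\cot\theta .$$

**Theorem 2.** *Let $\theta\in(0,\pi/2)$ and $\mathcal K=\mathcal S$. If $h_M/h_m<\Gamma_p(\theta)$, then (S) holds. If $h_M/h_m>\Gamma_p(\theta)$, then (U) holds. For $p=\frac12$ the margin is*
$$\Gamma_{1/2}(\theta)=\frac{e^{(\pi/2+\theta)\cot\theta}}{\sin^2\theta}.$$

Every plant in Theorem 2 satisfies (4), whatever the ratio $h_M/h_m$. Unlike $\rho^*$, the margin $\Gamma_p$ depends on the exponent of the algorithm.

*Remark 1.* The margins are exact when gains must exist for every finite $q$. A particular plant, or a class with small $q$, may tolerate more. The negative results also depend on the position of $G_0^{-1}$ in (2). If it multiplies both terms, the closed loop is (3) with $G_0=I$, and Theorem 1 guarantees a radius of at least $1/\sqrt2$. For $\theta>0$ that modification is therefore strictly more robust than (2).

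## V. Examples

### A. An Academic Example

The academic example of [10] has $G_0=I$ and a time-varying coupling of size at most $\bar g$ between two channels. There, condition (5) was verified numerically for $\bar g=0.23$. Theorem 1 covers every $\bar g<1/\sqrt2$.

This bound remains valid if $G_0=g(t,x)I$, with $g$ between any two positive constants. Section II shows that the radius $0.8$ is too large for general norm-bounded uncertainty when $1\le g\le64$.

### B. Mechanical Input Matrices

Suppose $G_0$ is a nominal inverse inertia matrix with spectrum in $[1,100]$. On the corresponding class, (5) requires $\rho<0.02$. Corollary 1 allows $\rho=0.099$.

For the omnidirectional robot of [10], $G_0$ is a multiple of the rotation by the heading angle, so $\theta$ is the largest absolute heading. The margins are as follows.

| $\theta$ | $30^\circ$ | $45^\circ$ | $60^\circ$ | $80^\circ$ |
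|---|---|---|---|---|
| $\rho^*(\theta)$ | 0.500 | 0.383 | 0.259 | 0.087 |
| $\Gamma_{1/2}(\theta)$ | 150 | 21.1 | 6.04 | 1.74 |

Under Assumption 1, any uncertainty below these margins is tolerated. They are exact if the heading and the nominal magnitude are treated as arbitrary signals, the latter with an arbitrary finite range.

## VI. Conclusions

The smallness condition of [10] cannot be dropped. It can be replaced by a condition that does not involve the magnitudes of the nominal matrix, and the best such condition has been found for norm-bounded and for scalar uncertainty. The cases of equality, and the exact margins for a fixed $q$, remain open.

## Appendix: Proof of the Main Results

If $S$ is symmetric with spectrum in $[1,\kappa]$, then $(S-I)(\kappa I-S)\ge0$. This gives the Kantorovich inequality
$$(1+\kappa)\,y^TSy\ge\|Sy\|^2+\kappa\|y\|^2\ge2\sqrt\kappa\,\|Sy\|\|y\|. \tag{7}$$
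Let $H\in\mathcal B_\rho$ with $\rho<2\sqrt2/3$. Elementary geometry and (7) with $S=\mathcal J$ give, respectively,
$$\angle(y,Hy)\le\arcsin\rho,\qquad y^T\mathcal JHy\ge\Big(\frac{2\sqrt2}3-\rho\Big)\|y\|^2. \tag{8}$$

### A. The Lyapunov Function and Its Derivative

The first lemma reduces stability to an inequality for a function of one angle.

**Lemma 1.** *Let $\mathcal K$ be a compact set of invertible matrices satisfying $\angle(y,Hy)\le\psi$ and $y^T\mathcal JHy\ge\gamma\|y\|^2$, with $\gamma>0$. Let $\ell:[0,\pi]\to\mathbb R$ be continuous and piecewise $C^1$, with*
$$\ell(\pi/2)=0,\qquad 0\le\ell'\le a,\qquad \theta+\psi+\arctan a<\pi/2 .$$
*Suppose that there are $\lambda>0$ and $m\in[1,2-2p]$ such that*
$$e^{m\ell(\vartheta)}\big(\hat x+\ell'(\vartheta)\hat e\big)^TH\hat y\le\lambda\cos\vartheta,\qquad \hat y=\hat x\cos\vartheta-\hat e\sin\vartheta, \tag{9}$$
*for all $H\in\mathcal K$, all $\vartheta$, and all orthonormal $\hat x,\hat e$. At corners, one-sided derivatives are meant. Then (S) holds.*

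*Proof.* Put $bk_2=\varepsilon k_1^2$, $y=z/k_1$, $\xi=\phi_1(x)$ and $r=\|x\|$. In the time $k_1t$, system (3) becomes
$$\dot x=H(y-G_0\xi)+\frac{\Delta_1\xi}{k_1},\qquad \dot y=-\varepsilon\phi_2+\frac{\Delta_2\phi_2}{k_1^2}+\frac{\Delta_3\dot x}{k_1}. \tag{10}$$
Below, $C$ denotes positive constants that are uniform on the class and independent of $k_1\ge1$.

*Step 1: the main term.* Let $\Psi=\varphi^2/2$. Then
$$\Psi'(r)=c\|\xi\|=\alpha^2(1-p)r^{1-2p}+\alpha\beta(2-p)r^{1-p}+\beta^2r, \tag{11}$$
so $\Psi'(r)/r^{m-1}$ is nondecreasing. Also $cr\le\|\xi\|$.

Take a smooth nondecreasing $\chi$ with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. For a parameter $\eta>0$, define
$$\vartheta=\angle(x,y),\qquad \sigma=\frac{\|y\|}{\eta\|\xi\|},\qquad L=\ell(\pi)-\chi(\sigma)\big(\ell(\pi)-\ell(\vartheta)\big),\qquad W=\Psi(re^L),$$
with $W=0$ at $x=0$. The angle is not needed at $y=0$, where $\chi$ vanishes. Since $\ell(0)\le L\le\ell(\pi)$, the function $W$ is comparable to $\|\xi\|^2$, and $\Psi'(re^L)$ is comparable to $c\|\xi\|$. The constants do not depend on $\eta$.

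The function $W$ is continuous, and locally Lipschitz for $x\neq0$. With $\hat e$ as in (9), one has $\nabla_x\vartheta=\hat e/r$ and $\|\nabla_y\vartheta\|=1/\|y\|$. Hence
$$\nabla_xW=\Psi'(re^L)e^L\big[(1+d)\hat x+\chi\ell'\hat e\big],\qquad d=\sigma\chi'(\sigma)\frac{cr}{\|\xi\|}\big(\ell(\pi)-\ell(\vartheta)\big),$$
and
$$0\le d\le C,\qquad \|\nabla_yW\|\le C\|\xi\|/\eta,$$
with $C$ independent of $\eta$.

Along a solution, $\dot\vartheta=0$ almost everywhere on each level set of $\vartheta$. The chain rule therefore holds almost everywhere, using either one-sided derivative at a corner of $\ell$, and using $\nabla\vartheta=0$, $\hat e=0$ when $\vartheta\in\{0,\pi\}$. In the latter case (9) remains valid, by averaging over $\pm\hat e$.

*Step 2: the key inequality.* The angle between $\nabla_xW$ and $x$ is at most $\arctan a$. The angle between $x$ and $HG_0\xi$ is at most $\theta+\psi$. Their sum is less than $\pi/2$, so there is $\mu>0$, independent of $\eta$, with
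$$\nabla_xW^THG_0\xi\ge2\mu c\|\xi\|^2 .$$

If $\sigma\ge2$, then $L=\ell$ and $d=0$. By (9),
$$\nabla_xW^THy\le\lambda\Psi'(re^\ell)e^{-(m-1)\ell}\|y\|\cos\vartheta\le\lambda\Psi'(r)\|y\|\cos\vartheta=\lambda y^T\phi_2 .$$
The second inequality holds because $\Psi'(r)/r^{m-1}$ is nondecreasing and $\ell(\vartheta)\cos\vartheta\le0$.

If $\sigma\le2$, then $|\nabla_xW^THy|+\lambda|y^T\phi_2|\le C\eta c\|\xi\|^2$. Fix $\eta$ so that $C\eta\le\mu$. In both cases,
$$\nabla_xW^TH(y-G_0\xi)-\lambda y^T\phi_2\le-\mu c\|\xi\|^2. \tag{12}$$

*Step 3: strict decrease.* For $\nu\in(0,1]$, let
$$V=\frac{\lambda}{2\varepsilon}\|y\|^2+W-\nu\,\xi^Ty .$$
When all $\Delta_i$ vanish, (12) and $\dot\xi=c\mathcal J\dot x$ give
$$\dot V\le c\big[-(\mu-C\varepsilon)\|\xi\|^2-\nu\gamma\|y\|^2+C\nu\|\xi\|\|y\|\big],$$
where $C$ does not depend on $\nu$ or $\varepsilon$. Choose $\nu$ small, and then $\varepsilon_0$ small. For each fixed $\varepsilon\le\varepsilon_0$, the function $V$ is comparable to $\|\zeta\|^2$, where $\zeta=(\xi,y)$. Moreover, $\dot V\le-2\mu_1c\|\zeta\|^2$ for some $\mu_1>0$.

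One has $\|\nabla_xV\|\le Cc\|\zeta\|$, $\|\nabla_yV\|\le C\|\zeta\|$ and $c\ge\beta$. The perturbations in (10) thus add at most $Cc\|\zeta\|^2/k_1$ to $\dot V$. For large $k_1$, almost everywhere on $\{x\ne0\}$,
$$\dot V\le-\mu_1c\|\zeta\|^2\le-\mu_2V^{1-p/(2-2p)},\qquad\mu_2>0 .$$
The last step uses $c\ge\alpha(1-p)r^{-p}$ and $\alpha r^{1-p}\le\|\zeta\|$.

Finally, suppose $x(t_0)=0$ and $y(t_0)=y_0\ne0$. Then $y_0^T\dot x>0$ almost everywhere near $t_0$, so this zero of $x$ is isolated. By continuity, $V^{p/(2-2p)}$ decreases at least at a fixed linear rate on every interval where $\zeta\ne0$. This proves global finite-time stability. ∎

### B. Sufficiency in Theorems 1 and 2

*Proof of Theorem 1, part 1.* Assume without loss of generality that $\rho>0$. Put $\psi=\arcsin\rho$ and $a=\tan\psi$. Then $a<1$ and $\theta+\psi+\arctan a<\pi/2$.

By (8), it remains to satisfy (9). Take $m=\lambda=1$ and write $s=\vartheta-\pi/2$. It suffices that
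$$e^{\ell}\Big(-\sin s-\ell'\cos s+\rho\sqrt{1+\ell'^2}\Big)\le-\sin s,\qquad |s|\le\pi/2. \tag{13}$$

For $\ell=as$, one has $\rho\sqrt{1+a^2}=a$, and (13) reduces to
$$U(a,s)\sin s\ge0,\qquad U(a,s)=\frac{1-e^{-as}}a-\tan\frac s2 .$$
For $s\le0$ this holds because $(1-e^{-as})/a\le s\le\tan(s/2)$.

For $s\ge0$, the function $U$ is concave in $s$, nonincreasing in $a$, and zero at $s=0$. With $s_1=3\pi/8$,
$$U(\tfrac12,\tfrac\pi2)>0.08,\qquad U(1,s_1)>0.02 .$$
Thus $\ell=as$ works on the whole interval if $a\le\frac12$. If $\frac12<a<1$, it works for $s\le s_1$.

In the second case, continue with
$$\ell=as_1+\ln\frac{\sin s}{\sin s_1},\qquad s_1\le s\le\pi/2 .$$
On this part $0\le\ell'=\cot s<\frac12<a$, and the left side of (13) equals $-e^{as_1}(1-\sin\psi)/\sin s_1$. It is enough to show that this is at most $-1$.

The logarithmic derivative of $e^{as_1}(1-\sin\psi)$ with respect to $a$ is $s_1-\cos\psi(1+\sin\psi)$. The subtracted term is concave in $\psi$, and it exceeds $1.2>s_1$ at both $a=\frac12$ and $a=1$. So the derivative is negative, and
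$$e^{as_1}(1-\sin\psi)\ge e^{s_1}\Big(1-\frac1{\sqrt2}\Big)>0.95>\sin s_1 .$$
Lemma 1 now applies. ∎

*Proof of (S) in Theorem 2.* With $T=\tan\vartheta$,
$$F_a'(\vartheta)=-ae^{ma\vartheta}(T^2+maT+1-m).$$
Hence $\vartheta_+$ maximizes $F_a$ on $[0,\pi/2)$, and $\vartheta_-$ minimizes it on $(\pi/2,\pi]$. Both extreme values are positive.

By continuity, there are $a\in(0,\cot\theta)$ and $\lambda>0$ with
$$h_MF_a(\vartheta_+)\le\lambda e^{ma\pi/2}\le h_mF_a(\vartheta_-).$$
Take $\psi=0$, $\gamma=h_m$, $m=2-2p$ and $\ell=a(\vartheta-\pi/2)$. The left side of (9) equals $he^{-ma\pi/2}F_a(\vartheta)\cos\vartheta$ for $\vartheta\ne\pi/2$, and $-ha$ for $\vartheta=\pi/2$. So (9) holds and Lemma 1 applies.

For $p=\frac12$, one has $T_+=0$ and $T_-=-a$, which gives the stated value of $\Gamma_{1/2}$. ∎

### C. One Plant That Diverges for All Gains

It suffices to construct the counterexamples in the plane, with $G_0=g\in\mathbb C$ and $H=h\in\mathbb C$. For $n>2$, use $\operatorname{diag}(g,|g|I)$ and $\operatorname{diag}(h,(\operatorname{Re}h)I)$. These satisfy the same bounds and leave the plane invariant.

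**Lemma 2.** *Let $A(s)$ be bounded, measurable and periodic, and suppose that $\langle A\rangle$ has an eigenvalue with positive real part. Let $E(t,X)$ be measurable, locally bounded, and $o(\|X\|)$ as $\|X\|\to\infty$, uniformly in $t$. Then $\dot X=A(t^2)X+E(t,X)$ has an exponentially divergent solution on $[0,\infty)$.*

*Proof.* The function $B(s)=\int_0^s(A-\langle A\rangle)$ is bounded. For large $t$, the substitution $X=\big(I+B(t^2)/(2t)\big)Y$ gives
$$\dot Y=\langle A\rangle Y+O(\|Y\|/t)+o(\|Y\|).$$

Choose $\mu>0$ below the largest real part of an eigenvalue of $\langle A\rangle$, and different from all these real parts. Solve Lyapunov equations on the stable and antistable parts of $\langle A\rangle-\mu I$. This yields a symmetric $P$, with a positive eigenvalue, such that
$$\langle A\rangle^TP+P\langle A\rangle\ge2\mu P+I .$$

Hence there are $t_0$ and $R$ such that $\frac d{dt}Y^TPY\ge2\mu Y^TPY$ whenever $t\ge t_0$ and $\|Y\|\ge R$. A solution with $Y^TPY>\|P\|R^2$ at $t_0$ keeps this property and grows exponentially. It extends backward to $t=0$, since the right side has linear growth. ∎

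*Proof of Theorem 1, part 2, and of Proposition 1.* Since $\rho>\rho^*$, one can choose $\psi$ with
$$\sin\psi\le\rho,\qquad \frac\pi4-\frac\theta2<\psi<\min\Big\{\frac\pi2-\theta,\frac\pi3\Big\}. \tag{14}$$
Put $h_0=e^{i\psi}\cos\psi$, so that $|h_0-1|=\sin\psi$.

Let $(g,h)$ equal $(1,h_0)$ on a fraction $j/(j+1)$ of each period, and $(j^2e^{-i\theta},\overline{h_0})$ on the rest. Then
$$\Omega:=\frac{\langle hg\rangle}{\langle h\rangle}=\frac{jh_0+j^2\,\overline{h_0}\,e^{-i\theta}}{jh_0+\overline{h_0}} .$$
As $j\to\infty$, its argument tends to $-(\theta+2\psi)\in(-\pi,-\pi/2)$. Fix $j$ so that $\operatorname{Re}\Omega<0$ and $\operatorname{Im}\Omega\ne0$.

Smooth the jumps by moving $\ln g$ and $h$ along straight segments during short intervals. This preserves both properties of $\Omega$, together with
$$1\le|g|\le j^2,\qquad|\arg g|\le\theta,\qquad|h-1|\le\sin\psi .$$
The plant is $G_0=g(t^2)$, $H=h(t^2)$, $f\equiv0$. It satisfies (4) by (8) and (14).

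Under (6), the closed loop has the form in Lemma 2, with
$$\langle A\rangle=\begin{pmatrix}-\langle hg\rangle K_1&\langle h\rangle\\-K_2&0\end{pmatrix},\qquad \operatorname{tr}\big(\langle A\rangle^{-1}\big)=-\operatorname{tr}(\Omega K),\qquad K=K_1K_2^{-1}.$$
If $\operatorname{tr}(\Omega K)<0$, then $\langle A\rangle^{-1}$ has an eigenvalue with positive real part. So does $\langle A\rangle$, and Lemma 2 applies.

For (2), one has $K_1=k_1\beta I$ and $K_2=bk_2\beta^2I$. Thus $\operatorname{tr}(\Omega K)$ has the sign of $\operatorname{Re}\Omega$. This proves part 2.

For general gains, the real-linear functional $\omega\mapsto\operatorname{tr}(\omega K)$ on $\mathbb C$ is nonzero. Otherwise $K$ would be symmetric and traceless, contradicting $\det K>0$. Zero is interior to the triangle with vertices $\Omega,\overline\Omega,1$, so the functional is negative at one vertex. These vertices correspond to the plant above, its complex conjugate, and the plant $g=h=1$. ∎

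*Proof of Corollary 1.* By (7), the nominal matrices satisfy Assumption 2 with $\sin\theta=(\kappa-1)/(\kappa+1)$. For this angle $\rho^*=1/\sqrt{1+\kappa}$, which proves sufficiency.

For the converse, take the plant above and write $g=|g|e^{i\gamma}$. For $\|x\|\ge1$, replace $g$ by the symmetric matrix whose expression in the frame $(\hat x,i\hat x)$ is
$$|g|\begin{pmatrix}\cos\gamma&\sin\gamma\\ \sin\gamma&(1+\sin^2\gamma)/\cos\gamma\end{pmatrix}.$$
It maps $x$ to $gx$. Its eigenvalues are $|g|(1\pm\sin\gamma)/\cos\gamma$, so its condition number is at most $\kappa$. They enclose $|g|$, so appending $|g|I$ for $n>2$ preserves this bound.

Inside the unit disc, interpolate convexly to $|g|I$ near the origin. The closed loop changes only by a bounded term, and Lemma 2 still applies. A constant rescaling, absorbed in $k_1$, restores the lower spectral bound $1$. ∎

### D. Loss of Local Stability

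The next lemma turns a closed curve of the dynamics with frozen $z$ into a solution that leaves the origin. Let $\Sigma=\{\omega\ne0:|\arg\omega|<\theta\}$.

**Lemma 3.** *Let $\theta>0$, and let $\mathcal K\subset\mathbb C\setminus\{0\}$ be compact and contain two positive numbers $h_m<h_M$. Suppose that there are functions of $\tau$ with a common period:*

- *a Lipschitz function $w=|w|e^{i\vartheta}$ that never vanishes;*
- *piecewise continuous functions $h$ and $\omega$, with values in $\mathcal K$ and in a compact subset of $\Sigma$, respectively.*

*Suppose that they satisfy*
$$w'=h(1-\omega e^{i\vartheta}),\qquad \mathcal I:=\oint|w|^{1-2p}\cos\vartheta\,d\tau<0. \tag{15}$$
*Then (U) holds.*

*Proof.* Put $k=bk_2$. For each pair of gains, a solution is constructed for $\tau\in(-\infty,0]$, and $g,h$ are defined along it as functions of time.

*Case 1: small $k_1/\sqrt k$.* Take $g=1$ and real states. With $\xi=\phi_1(x)$, $y=z/\sqrt k$ and $d\tau=\sqrt k\,c\,dt$,
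$$\xi'=h\Big(y-\frac{k_1}{\sqrt k}\xi\Big),\qquad y'=-\xi .$$
Starting at $(0,1)$, use $h_M$ until $y=0$, and then $h_m$ until $\xi=0$. For $k_1=0$, the quantity $\xi^2/h+y^2$ is conserved on each arc, so the endpoint is $(0,-\sqrt{h_M/h_m})$.

Both crossings are transversal. Hence there is $\eta_0>0$ such that the half-turn still expands when $k_1\le\eta_0\sqrt k$. By linearity it can be repeated backward, with geometrically decreasing amplitudes. Since $1/c\le|x|^p/(\alpha(1-p))$, the total physical time is finite.

*Case 2: $k_1>\eta_0\sqrt k$.* For a small $\varepsilon_1>0$, seek a solution of the form
$$x=Rw\frac z{|z|},\qquad \alpha R^{1-p}=\frac{\varepsilon_1|z|}{k_1},\qquad dt=\frac{R}{|z|}\,d\tau .$$
The equation for $z$ becomes $z'/z=-\Lambda e^{i\vartheta}$. By (11),
$$\Lambda=\frac{kR\,\Psi'(R|w|)}{|z|^2}=(1-p)\frac{k\varepsilon_1^2}{k_1^2}|w|^{1-2p}(1+o(1)).$$
Here $o(1)$ refers to $z\to0$ with the gains fixed, uniformly in $\tau$.

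Differentiating $x$ gives
$$x'=R\frac z{|z|}\Big[w'-\Lambda w\Big(\frac{\cos\vartheta}{1-p}+i\sin\vartheta\Big)\Big].$$
By (15), the equation $\dot x=h(z-k_1g\phi_1)$ therefore holds exactly for
$$g=\frac{|z|}{k_1\varphi(R|w|)}\Big[\omega+\frac{\Lambda|w|}{h}\Big(\frac{\cos\vartheta}{1-p}+i\sin\vartheta\Big)\Big].$$

The prefactor equals $(1+o(1))/(\varepsilon_1|w|^{1-p})$. For small $z$, one also has $\Lambda\le C\varepsilon_1^2/\eta_0^2$, with $C$ independent of the gains. Choose $\varepsilon_1$, independently of the gains, so that the bracket stays in a fixed compact subset of $\Sigma$ and $|g|\ge1$. Then $|g|\le q$ for some $q$ that is independent of the gains.

Over one period, $\ln|z|$ increases by
$$-(1-p)\frac{k\varepsilon_1^2}{k_1^2}\big(\mathcal I+o(1)\big)>0 .$$
Solve backward from a sufficiently small $z(0)\ne0$. Then $z$ remains small and tends to zero geometrically. Since $dt/d\tau$ is proportional to $|z|^{p/(1-p)}$, the total physical time is again finite.

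In both cases, shift time so that the limit at the origin occurs at $t=0$. Extend $g$ and $h$ by admissible constants after the end of the curve. The curve is Lipschitz and satisfies (3) almost everywhere, so it is a solution that leaves the origin. ∎

*Proof of Theorem 1, part 3.* Since $\theta>0$, one can take $\psi\le\pi/4$ in (14). Lemma 3 will be applied to the disc $|h-1|\le\sin\psi$.

Choose $\vartheta_0\in(\pi/2,\theta+2\psi)$, so that $2\psi-\vartheta_0\in(-\theta,0)$. For a small $\omega_0>0$, put $d=h_0(1-\omega_0e^{i\vartheta_0})$.

Let $w$ travel a short distance from $e^{i\vartheta_0}$ with velocity $d$ and $h=h_0$. Let it return with velocity $-Md$ and $h=\overline{h_0}$. On the two parts, (15) gives
$$\omega=\omega_0e^{i(\vartheta_0-\vartheta)}\qquad\text{and}\qquad \omega=\big(1+Md/\overline{h_0}\big)e^{-i\vartheta}.$$
For small $\omega_0$, large $M$ and a short segment, their arguments are close to $0$ and $2\psi-\vartheta_0$. Both therefore stay in a compact subset of $\Sigma$. Since $\cos\vartheta<0$ on the segment, $\mathcal I<0$. ∎

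*Proof of (U) in Theorem 2.* By continuity, there are $a>\cot\theta$ and $0<\vartheta_1<\pi/2<\vartheta_2<\pi$ such that
$$h_MF_a(\vartheta_1)>h_mF_a(\vartheta_2)>0 .$$
Note that $a\pm i\in\Sigma$. For real $h$, the equation in (15) reads
$$|w|'=h(\cos\vartheta-\operatorname{Re}\omega),\qquad |w|\vartheta'=-h(\sin\vartheta+\operatorname{Im}\omega).$$

For large $M$, start at $e^{i\vartheta_1}$ and follow four arcs.

1. With $\omega=M(a-i)$ and $h=h_m$, spiral to the ray $\vartheta_2$. The final radius tends to $e^{-a(\vartheta_2-\vartheta_1)}$ as $M\to\infty$.
2. With $\omega=(a-i)\sin\vartheta_2$ and $h=h_m$, move inward along this ray to radius $1/M$.
3. With $\omega=M(a+i)$ and $h=h_m$, spiral inward back to the ray $\vartheta_1$.
4. With $\omega=(a-i)\sin\vartheta_1$ and $h=h_M$, move outward along this ray to the starting point.

On the two rays, $|w|'=h(\cos\vartheta_j-a\sin\vartheta_j)$. This is negative for $j=2$, and positive for $j=1$ because $F_a(\vartheta_1)>0$. So the curve closes.

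The spirals last $O(1/M)$, and their contribution to $\mathcal I$ vanishes in the limit. Integrating along the rays, with $m=2-2p$, gives
$$\lim_{M\to\infty}\mathcal I=\frac{e^{ma\vartheta_1}}m\left[\frac1{h_MF_a(\vartheta_1)}-\frac1{h_mF_a(\vartheta_2)}\right]<0 .$$
Lemma 3 applies for large $M$. ∎
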